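# Universal Controllers for Full LTL: Two Copies of the Plant Suffice, One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *universal controller* is computed from a temporal specification alone. Its outputs are guarded by *prophecies*, conditions that are evaluated once a plant is supplied. Finkbeiner, Metzger, Nayak, and Schmuck constructed such controllers for safety specifications, with tree automata as prophecies. We treat arbitrary LTL and ω-regular specifications in their fully observable setting. Maximal permissiveness is then unattainable in general, so we require a controller that never blocks and is correct on every plant that can be controlled at all. We show that every specification has such a universal controller, with doubly exponentially many states for LTL, if the tree automata read the synchronous product of the plant with itself. If they read a single copy, there is a decidable dichotomy. Either one fixed controller suffices, or the least size needed for all plants with at most $n$ states lies between $\Omega(n^{1/7})$ and $n^{1+o(1)}$. The lower bound holds for alternating parity automata, hence for μ-calculus prophecies, and it already applies to the task of reaching a goal.

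## 1 Introduction

Controller synthesis usually starts from the product of a plant model with an automaton for the specification, so the resulting strategy is tied to one plant. Finkbeiner, Metzger, Nayak, and Schmuck [9] proposed to solve the specification once, for all plants. Each output of their universal controller carries a prophecy, a tree automaton that accepts the plants for which this output is safe. Adapting the controller to a plant then amounts to model checking. In subsequent work they learn small CTL formulas in place of the automata [10].

Both constructions are limited to safety, where it is enough to keep success possible. A liveness specification also requires progress towards success. This raises two questions. Is there a finite, plant-independent controller for every LTL specification? And if tree automata on the plant cannot provide one, can small automata at least serve all plants up to some very large size?

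**Example 1.** Let $\varphi=\Diamond\mathit{goal}$, where $\mathit{goal}$ is a plant output and the controller outputs one bit per step. Consider a *ladder* with levels $0,\dots,r$ and the goal on level $0$. On each level $0<x<r$ the plant reads $\ell$ bits. It moves one level down if they spell a password $w$, and one level up otherwise. From level $r$ it returns to level $r-1$.

The goal always remains reachable, so every output is safe. A useful prophecy has to say which output leads *closer* to the goal. This can be checked by letting two copies of the plant race each other. We will see that, for suitable parameters, a small automaton on one copy cannot tell the level below from the level above.

**Contribution.** We answer both questions for deterministic plants and fully informed controllers, as in [9]. We require correctness and the absence of blocking on all plants that can be controlled.

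- Every ω-regular specification has a universal controller whose prophecies are parity tree automata on two synchronous copies of the plant (Theorem 1). Its states are those of the specification automaton, and it also works for infinite-state plants.
- With one copy, each specification either has a fixed universal controller or needs size $n^{\Theta(1)}$ for plants with at most $n$ states (Theorem 2). Size counts the states of the controller and of its prophecy automata.
- In the second case, memory is a poor substitute for large prophecies. A controller with $m$ states, whose alternating prophecy automata have $s$ states in total, fails on a controllable plant with $O(s^7+s^5\log m)$ states (Theorem 3).

**Related Work.** Plant-independent fixpoint formulas for the *winning regions* of ω-regular games are well known [6]. The difficulty here is to select *moves*. Gurevich and Shelah [12] proved that monadic second-order logic (MSO) defines no choice function on the binary tree. Carayol, Löding, Niwiński, and Walukiewicz [3,4] gave an automata-theoretic proof, with consequences for definable strategies. The absence of a fixed one-copy controller for $\Diamond\mathit{goal}$ is essentially this theorem. Their pumping argument yields counterexamples exponential in the size of a nondeterministic automaton. Ours are polynomial in the size of an alternating one, which takes a different argument. The way we isolate paths of the specification automaton is familiar from game automata [8].

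The two-copy construction uses the comparison games and the chaining of strategies from Moschovakis's third periodicity theorem [14, Section 6E]. The closest automata-theoretic result is due to Skrzypczak [16], who identifies optimal moves through a parity game that compares signatures. Signatures count occurrences of priorities, and a finite automaton reading two traces in lockstep cannot compare such counts. We rank traces by positions instead.

For hyperproperty verification, where prophecies concern traces, ω-regular prophecies are complete [2,17]. Our upper bound for one copy uses known reductions from parity to safety [1,5,13].

## 2 Preliminaries

For a sequence $\gamma$, we write $\gamma[i,j)$ for the part from position $i$ up to, but excluding, position $j$.

*Plants and Controllers.* Let $O$, $C$, and $E$ be the finite nonempty sets of outputs of the plant, the controller, and the environment. Let $\Sigma=O\times C\times E$, and fix an order on $C$.

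A *plant* is a Moore machine $M=(V,v_0,\tau,\mathit{out})$ with $\tau:V\times C\times E\to V$ and $\mathit{out}:V\to O$. The set $V$ may be infinite. We write $M(v)$ for $M$ started in $v$. A *trace* of $M$ is a sequence of letters $(o_i,c_i,e_i)$ with $o_i=\mathit{out}(v_i)$ and $v_{i+1}=\tau(v_i,c_i,e_i)$. The machine $M\times M$ runs two copies of $M$ in lockstep, each on its own inputs.

A *controller* is a function $f:\Sigma^*\to C$. A trace $\gamma$ *follows* $f$ if $c_i=f(\gamma[0,i))$ for all $i$.

*Specifications.* A specification $\varphi$ is given by a deterministic parity automaton $\mathcal A=(Q,q_0,\delta,\Omega)$ with $\Omega:Q\times\Sigma\to\{0,\dots,d-1\}$ and $d\ge2$. A sequence of priorities is *accepting* if the largest priority occurring infinitely often is even. An LTL formula has such an automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities [15].

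A controller is *correct for $M$ from $q$* if $\mathcal A$, started in $q$, accepts every infinite trace of $M$ that follows it. If such a controller exists, $M$ is *admissible from $q$*. We omit "from $q_0$".

We use that parity games are determined, and that each player has one positional strategy that wins from that player's whole winning region [7]. In particular, finite admissible plants have finite-state controllers.

*Tree Automata.* An alternating parity tree automaton $\mathcal B$ has a finite nonempty set $B$ of states, each with a priority. For $b\in B$ and $o\in O$, it has a positive Boolean formula $\Delta(b,o)$. The atoms of this formula are pairs of a state and a direction in $(C\times E)\cup\{\varepsilon\}$.

In position $(b,v)$ of the *acceptance game*, Eve picks a set of atoms satisfying $\Delta(b,\mathit{out}(v))$, and Adam picks one of them. Play continues in that atom's state, at the corresponding successor of $v$, or at $v$ itself for $\varepsilon$. A player who cannot move loses. Eve wins an infinite play if its priorities are accepting. The *type* of $M$ is the set of all $b$ such that Eve wins from $(b,v_0)$. Automata on $M\times M$ are defined in the same way.

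Nondeterministic parity tree automata, including the safety automata of [9], are a special case. Formulas of the μ-calculus translate to alternating automata with linearly many states, and two priorities suffice for CTL [11].

## 3 Universal Controllers beyond Safety

**Definition 1 (Universal controller [9]).** A *prophecy* is a set of plants. A *universal controller* $\mathcal U=(T,t_0,\eta,\kappa)$ has a finite state set $T$, an initial state $t_0$, a transition function $\eta:T\times\Sigma\to T$, and a prophecy $\kappa(t,c)$ for each $t\in T$ and $c\in C$.

A finite or infinite trace of $M$ is *allowed* if $M(v_i)\in\kappa(t_i,c_i)$ at every position $i$. Here $v_i$ and $t_i$ are the states of $M$ and $\mathcal U$ after $i$ letters.

The construction in [9] uses the *safe prophecies*. The prophecy $\mathbb S^{q,c}$ contains the plants for which some controller with first output $c$ is correct from $q$. For safety specifications, the result is correct and allows all correct controllers.

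No universal controller has both properties for $\Diamond\mathit{goal}$. If a plant lets the controller postpone the goal, then allowing every finite delay also allows an infinite one. We therefore replace permissiveness by non-blocking, in the spirit of forward completeness [10].

**Definition 2 (Solving a plant).** $\mathcal U$ *solves* $M$ if every finite allowed trace, including the empty one, has a longer allowed extension, and every infinite allowed trace satisfies $\varphi$.

If $\mathcal U$ solves $M$, any rule for picking an output whose prophecy holds gives a correct controller.

**Definition 3 (Unary and binary prophecies).** $\mathcal U$ is *unary* if there is an alternating parity tree automaton $\mathcal B$ such that membership of $M$ in each prophecy depends only on the type of $M$. Its *size* is $|T|+|B|$. It is *binary* if each prophecy is the set of plants $M$ for which some parity tree automaton accepts $M\times M$.

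Unary controllers may thus use arbitrary Boolean combinations of tree automata. Transition formulas do not count towards their size. Let $\mathrm{size}_\varphi(n)$ be the least size of a unary universal controller that solves all admissible plants with at most $n$ states.

**Theorem 1.** *For every deterministic parity automaton $\mathcal A$, one can construct a binary universal controller with state set $Q$ that solves every admissible plant, finite or infinite. Each prophecy is given by a nondeterministic parity tree automaton with $|Q|^2\,2^{O(d\log d)}$ states and $O(d)$ priorities.*

For LTL, all these state counts are doubly exponential, as in the safety case.

**Theorem 2.** *For every ω-regular specification $\varphi$, exactly one of the following holds, and it is decidable which.*

1. *A single unary universal controller solves all admissible plants.*
2. *$\mathrm{size}_\varphi(n)=\Omega(n^{1/7})$ and $\mathrm{size}_\varphi(n)\le n^{1+o(1)}$.*

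*If $\mathit{goal}$ is a plant proposition and $|C|\ge2$, the second case holds for $\Diamond\mathit{goal}$, $\Box\Diamond\mathit{goal}$, and $\Diamond\Box\mathit{goal}$.*

Sections 4 and 5 prove these theorems in turn.

## 4 Prophecies over Two Copies

We first rank traces by how late their odd priorities occur. An output is then allowed if, starting with it, the controller can match the rank achieved by any competitor on a second copy of the plant.

### 4.1 Progress Prophecies

Let $\pi$ be an infinite sequence of priorities. Position $i$ is a *$p$-record* if $\pi[i]=p$ and no earlier priority is larger. If $\pi$ is accepting and $p$ is odd, there are only finitely many $p$-records. Let $\mathit{last}_p(\pi)$ be one plus the last of them, or $0$ if there is none.

**Definition 4 (Rank).** For accepting $\pi$, $\mathit{rank}(\pi)$ is the tuple of the numbers $\mathit{last}_p(\pi)$ for odd $p$, listed from the largest $p$ to the smallest. These tuples are ordered lexicographically. Rejecting sequences have rank $\infty$, above all tuples.

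Ranks are well ordered.

**Lemma 1.** *If $\mathit{rank}(\pi)\le\mathit{rank}(\pi')$, then $\mathit{rank}(u\pi)\le\mathit{rank}(u\pi')$ for every finite sequence $u$ of priorities.*

*Proof.* It suffices to treat a single priority $u=a$ and accepting $\pi,\pi'$. Prefixing $a$ changes $\mathit{last}_p$ as follows. For $p>a$, it fixes $0$ and increments every positive value. For $p=a$, it increments every value. For $p<a$, the value becomes $0$. So the leading coordinates undergo strictly increasing maps, and the remaining ones become constant. This preserves $\le$. ∎

**Definition 5 (Progress prophecy).** The *comparison game* $\mathcal G(M,q,c)$ builds a left and a right trace of $M$. In each round:

1. Challenger picks the controller output on the right.
2. Defender picks the controller output on the left. In the first round it must be $c$.
3. Challenger picks the environment output on the left.
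4. Defender picks the environment output on the right.

Defender wins if $\mathit{rank}(\pi)\le\mathit{rank}(\pi')$, where $\pi$ and $\pi'$ are the priorities produced by $\mathcal A$ from $q$ on the left and right trace. The *progress prophecy* $\mathbb L^{q,c}$ is the set of plants $M$ for which Defender wins $\mathcal G(M,q,c)$.

Let $\mathcal U_{\mathcal A}=(Q,q_0,\delta,\kappa)$ with $\kappa(q,c)=\mathbb L^{q,c}$.

**Example 2.** For $\Diamond\mathit{goal}$, use priority $1$ before the goal is seen and $0$ from then on. The rank is the time needed to reach the goal. Started on an intermediate level of the ladder, $\mathcal U_{\mathcal A}$ therefore spells the password again and again until it reaches level $0$.

The winning condition of the comparison game is ω-regular, as the proof of Lemma 4 shows, so the game is determined. This yields non-blocking.

**Lemma 2.** *For every plant $M$ and state $q$, there is an output $c$ with $M\in\mathbb L^{q,c}$.*

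*Proof.* Otherwise Challenger has a winning strategy $\sigma_c$ in $\mathcal G(M,q,c)$ for every $c$. The first move of $\sigma_c$ is again an element of the finite set $C$. Hence there are $c_0,\dots,c_{h-1}$ such that $\sigma_{c_i}$ begins with $c_{i+1}$, with indices modulo $h$.

We build traces $\gamma_0,\dots,\gamma_{h-1}$ such that, for each $i$, the play with $\gamma_i$ on the left and $\gamma_{i+1}$ on the right follows $\sigma_{c_i}$. In each round, every $\sigma_{c_i}$ first supplies the controller output of $\gamma_{i+1}$, which depends only on earlier rounds. This fixes all controller outputs of the round. In particular, $\gamma_i$ starts with $c_i$, as required. Then every $\sigma_{c_i}$ supplies the environment output of $\gamma_i$.

Challenger wins all these plays. So the ranks decrease strictly around a cycle, which is impossible. ∎

The next lemma shows that the local comparisons enforce progress in the limit.

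**Lemma 3.** *If $M$ is admissible, every infinite trace of $M$ allowed by $\mathcal U_{\mathcal A}$ satisfies $\varphi$.*

*Proof.* Let $\gamma$ be allowed, with letters $(o_i,c_i,e_i)$, plant states $v_i$, and automaton states $q_i$. Let $\sigma_i$ be a winning strategy for Defender in $\mathcal G(M(v_i),q_i,c_i)$, and let $f$ be a correct controller. We build traces $\gamma_0,\gamma_1,\dots$ of $M$ such that:

- $\gamma_0$ follows $f$;
- $\gamma_i[0,i)=\gamma[0,i)$;
- the play with $\gamma_{i+1}[i,\infty)$ on the left and $\gamma_i[i,\infty)$ on the right follows $\sigma_i$.

Suppose all these traces are defined before position $j$. This determines their plant outputs at $j$. For $i>j$, copy letter $j$ of $\gamma$ to $\gamma_i$.

The controller output of $\gamma_0$ at $j$ is given by $f$. For $i=0,\dots,j$ in this order, pass the controller output of $\gamma_i$ to $\sigma_i$, and use the answer in $\gamma_{i+1}$. The strategy $\sigma_j$ is in its first round and answers $c_j$, which agrees with the letter already assigned to $\gamma_{j+1}$. The environment output of $\gamma_{j+1}$ is $e_j$. For $i=j,\dots,0$ in this order, pass the environment output of $\gamma_{i+1}$ to $\sigma_i$, and use the answer in $\gamma_i$. This completes position $j$.

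Let $\pi_i$ and $\pi$ be the priority sequences of $\gamma_i$ and $\gamma$. The strategy $\sigma_i$ wins, and $\pi_i$ and $\pi_{i+1}$ agree before position $i$. Lemma 1 therefore gives

$$\mathit{rank}(\pi_{i+1}[j,\infty))\le\mathit{rank}(\pi_i[j,\infty))\qquad\text{for all } j\le i. \tag{1}$$

Since $\pi_0$ is accepting, the case $j=0$ shows that every $\pi_i$ is accepting.

Suppose $\pi$ is rejecting. Then some odd $p$ occurs infinitely often in $\pi$, and from some position $j$ on no larger priority occurs. By (1) and well-ordering, $\mathit{rank}(\pi_i[j,\infty))$ is eventually constant in $i$. But every occurrence of $p$ in $\pi[j,i)$ is a $p$-record of $\pi_i[j,\infty)$. So the coordinate $\mathit{last}_p$ of this rank is unbounded, a contradiction. ∎

### 4.2 Automata for Progress Prophecies

**Lemma 4.** *For all $q$ and $c$, there is a nondeterministic parity tree automaton with $|Q|^2\,2^{O(d\log d)}$ states and $O(d)$ priorities that accepts $M\times M$ exactly when $M\in\mathbb L^{q,c}$.*

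*Proof.* We first compare ranks with a word automaton that reads $\pi$ and $\pi'$ in lockstep. It stores the two running maxima and, for each odd $p$, a sign that is initially $=$. The sign is set to $>$ at a $p$-record of $\pi$ alone, to $<$ at a $p$-record of $\pi'$ alone, and to $=$ at a common $p$-record.

If both sequences are accepting, each sign stabilizes at the comparison of $\mathit{last}_p(\pi)$ with $\mathit{last}_p(\pi')$. Call a position *bad* if some sign differs from $=$ and the one with the largest such $p$ is $>$. Then $\mathit{rank}(\pi)\le\mathit{rank}(\pi')$ holds exactly when $\pi'$ is rejecting, or $\pi$ is accepting and only finitely many positions are bad.

This condition depends only on which of $2d+1$ events occur infinitely often. The latest appearance record [11] turns it into a parity condition, giving a deterministic automaton with $2^{O(d\log d)}$ states and $O(d)$ priorities. Let $\mathcal D$ be its composition with two copies of $\mathcal A$ started in $q$.

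The tree automaton has the states of $\mathcal D$, an accepting sink, and a fresh copy of the initial state. At a node labelled $(o,o')$, it guesses Defender's replies $g:C\to C$ and $h:C\times E\to E$. In the fresh initial state, $g$ must be the constant $c$. For all $c'$ and $e$, the direction with left input $(g(c'),e)$ and right input $(c',h(c',e))$ receives the successor state of $\mathcal D$ on the corresponding pair of letters. All other directions receive the sink. Accepting runs correspond exactly to winning strategies of Defender. ∎

Lemmas 2, 3, and 4 prove Theorem 1.

### 4.3 Consequences

Together with the safe prophecies, the construction remains fully permissive on finite prefixes.

**Corollary 1.** *Let $M$ be admissible. An infinite trace that respects the safe prophecies up to some position, and the progress prophecies from there on, satisfies $\varphi$. Every finite trace that follows a correct controller can be continued in this way, against any environment.*

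*Proof.* After a prefix that respects the safe prophecies, the remaining plant is admissible from the current state. Apply Lemmas 2 and 3 from that state. Correct controllers respect the safe prophecies by definition. ∎

Theorem 1 also gives a positive counterpart to the Gurevich–Shelah theorem. For a labelled tree $t$ and a node $x$, let $t_x$ be the subtree at $x$. Let $t_x\times t_x$ carry the label $(t_x(y),t_x(y'))$ at each pair of equally long paths $y,y'$.

**Corollary 2.** *For every MSO-definable relation $R$ between labelled infinite binary trees, a deterministic finite-state top-down transducer maps each $t$ in the domain of $R$ to some $t'$ with $(t,t')\in R$. Its only lookahead at a node $x$ consists of finitely many alternating parity automata run on $t_x\times t_x$.*

*Proof.* Take a nondeterministic parity automaton for $R$ [11]. Let the environment choose directions and the controller choose transitions, and view $t$ as a plant that ignores the controller. Specify that the transitions match the labels of $t$ and form an accepting run along the chosen branch. Correct controllers then correspond to accepting runs on pairs $(t,t')$.

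At every node, take the least output allowed by the controller of Theorem 1. Since the plant ignores controller outputs, deleting them from the directions turns the prophecy automata into alternating automata on $t_x\times t_x$. ∎

## 5 Prophecies over One Copy

We now identify the specifications into which the ladder of Example 1 can be embedded. We prove the lower bound for these, and construct a fixed unary controller for all others.

### 5.1 Forks and Ladders

A state $q$ is *viable* if some plant is admissible from $q$. Equivalently, a player choosing $(o,c)$ wins the parity game on $\mathcal A$ from $q$ against a player choosing $e$. A positional winning strategy yields a finite plant $\mathit{Good}_q$ that is admissible from $q$. This plant tracks the state of $\mathcal A$ and outputs the chosen $o$.

Consider also the game on $\mathcal A$ where, in each round, an opponent picks $o$, the controller picks $c$, and the opponent picks $e$. A state is *easy* if the controller wins this game from it. Let $\mathit{win}(q,o)$ be a positional strategy that wins from all easy states. Every plant is admissible from an easy state, because the plant's current output is determined by the history. If $q$ is not easy, the opponent's positional strategy yields, in the same way as above, a finite plant $\mathit{Bad}_q$ that is not admissible from $q$.

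**Definition 6 (Fork).** The transition of $\mathcal A$ from $q$ on $(o,c,e)$ is *open* if

- (a) $\delta(q,(o,c,e'))$ is viable for all $e'$, and
- (b) for every $c'$ there is an $e'$ such that $\delta(q,(o,c',e'))$ is not easy.

A *fork* consists of a state $q$ and three words read along open transitions. The word $u$ leads from $q_0$ to $q$. The nonempty words $u_0$ and $u_1$ lead from $q$ to $q$, each with an odd largest priority. The first letters of $u_0$ and $u_1$ must have the same plant output and different controller outputs.

The existence of a fork is decidable: solve the two parity games, then search the graph of open transitions.

**Example 3.** In the usual automata for $\Diamond\mathit{goal}$, $\Box\Diamond\mathit{goal}$, and $\Diamond\Box\mathit{goal}$, the initial state is viable and not easy. Letters without $\mathit{goal}$ loop on it with priority $1$, so these transitions are open. Two such letters that differ only in the controller output form a fork, with $u$ empty.

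Fix a fork. For an open transition from $q'$ on $(o,c,e)$, a *guard* is a plant state with output $o$ whose *intended* input is $(c,e)$. On any other input $(c',e')$, with $q''=\delta(q',(o,c',e'))$, the guard moves to:

- $\mathit{Bad}_{q''}$, if $c'\ne c$ and $q''$ is not easy;
- $\mathit{Good}_{q''}$ otherwise. This plant exists by (a), or because easy states are viable.

A *switch* consists of two chains of guards, for $u_0$ and $u_1$, linked by their intended inputs. The first states of the chains are merged. The merged state treats each of the two intended controller outputs as its own chain does, and all other outputs as both chains do. Passing through the chain for $u_i$ *spells* the bit $i$.

**Definition 7 (Ladder).** Let $r\ge3$, $\ell\ge1$, and $w\in\{0,1\}^\ell$. The plant $L_{r,w}$ has levels $0,\dots,r$. Level $0$ is $\mathit{Good}_q$. On any other level, the plant passes through $\ell$ switches and remembers whether the bits spelled so far agree with $w$. From a level $0<x<r$ it then moves to $x-1$ if $w$ was spelled, and to $x+1$ otherwise. From level $r$ it always moves to $r-1$. The plant begins with a chain of guards for $u$ that leads to level $r-1$.

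The ladder has $O(r\ell)$ states, with a constant depending on $\mathcal A$. It is admissible. The controller follows $u$ and then spells $w$ on every level. Whether the play reaches level $0$ or the environment deviates first, it enters a plant that is admissible from the current state of $\mathcal A$.

### 5.2 Indistinguishable Levels

Fix an alternating automaton $\mathcal B$ with $s$ states and $k$ distinct priorities, and set
$$r=20s^3k^2.$$
We show that, for all but a bounded number of passwords, levels $r$ and $r-2$ have the same type. If they did not, Eve and Adam would win from the same state on different levels. We play their strategies against each other to obtain cycles for both players with the same largest priority.

Unfold a level $x\ge1$ into a tree, and cut it at the $2^\ell$ *exits* where the next level begins. The resulting labelled tree, the *block*, depends neither on $x$ nor on $w$. Its exits are named by the words in $\{0,1\}^\ell$.

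The *block game* is the acceptance game on this tree, stopped at the exits. A play that reaches no exit has its usual winner. Any other play has an *outcome* $(b',p)$, where $b'$ is the state at the exit and $p$ is the largest priority seen before it.

A *requirement* consists of a player, a state $b$, and two sets $G,F$ of outcomes. A word $z$ *meets* the requirement if that player has a strategy in the block game from $b$ such that:

- the player wins all plays that reach no exit;
- all outcomes at exit $z$ lie in $G$;
- all outcomes at other exits lie in $F$.

A word is *exposed* if it is the only word that meets some requirement. At most $2s\,4^{sk}$ words are exposed, however large $\ell$ is. For the rest of this subsection, let $w$ be a word that is not exposed.

Fix positional winning strategies for Eve and Adam in the acceptance game on $L_{r,w}$. Define a graph $H_\exists$ on the pairs $(b,x)$ such that Eve wins from $b$ at the entry of level $x$. For $x\ge1$, it has an edge of priority $p$ from $(b,x)$ to $(b',x')$ if some play following her strategy crosses the block with outcome $(b',p)$ and enters level $x'$. Define $H_\forall$ likewise for Adam.

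The two vertex sets are disjoint, and every edge changes the level by exactly one. Repeating a closed walk gives an infinite play that follows the respective strategy. Hence:

> **(∗)** The largest priority on a nonempty closed walk is even in $H_\exists$ and odd in $H_\forall$.

A *conflict* is a triple $(b,x,y)$ with $(b,x)\in H_\exists$, $(b,y)\in H_\forall$, and $x\equiv y\pmod 2$. Necessarily $|x-y|\ge2$.

There is a *step* from $(b,x,y)$ to $(b',x',y')$ if $H_\exists$ has an edge $(b,x)\to(b',x')$ and $H_\forall$ has an edge $(b,y)\to(b',y')$ of the same priority. A step leads to a conflict. It changes $x-y$ by at most two, so it preserves the sign of $x-y$. By (∗), no conflict repeats along a sequence of steps. Thus *there is no infinite sequence of steps*.

**Lemma 5.** *Let $(b,x,y)$ be a conflict with $x,y\ge1$.*

1. *Some step from it does not increase $|x-y|$.*
2. *If $x,y<r$, some step from it does not decrease $x+y$.*

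*Proof.* (1) In the block game from $b$, play Eve's strategy for level $x$ against Adam's strategy for level $y$. They cannot both win, so the play reaches an exit and defines a step. If $x,y<r$, both levels move in the same direction. Otherwise the higher level is $r$ and moves down.

(2) Let $G$ consist of the pairs $(b',p)$ for which $H_\forall$ has an edge of priority $p$ from $(b,y)$ to $(b',y-1)$. Define $F$ in the same way with $y+1$. Then $w$ meets the requirement $(\text{Adam},b,G,F)$. Since $w$ is not exposed, some $w'\ne w$ meets it too.

Play Adam's strategy for $w'$ against Eve's strategy for level $x$. Again the play reaches an exit, and it gives an edge of $H_\exists$. If the exit is $w'$, this edge goes up, and the outcome lies in $G$. So $H_\forall$ has a matching edge going down. At any other exit the outcome lies in $F$, so $H_\forall$ has a matching edge going up. In both cases at least one level increases. ∎

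Steps alone may lead to level $0$, where Lemma 5 no longer applies. To avoid this, we let the two walks have different lengths. For conflicts $\chi=(b,x,y)$ and $\chi'=(b',x',y')$, write $\chi\Rightarrow_p\chi'$ if there are nonempty walks from $(b,x)$ to $(b',x')$ in $H_\exists$ and from $(b,y)$ to $(b',y')$ in $H_\forall$, both with largest priority $p$. Steps are of this form, and these relations compose by taking the maximum of the priorities. Put $K=2sk$.

**Lemma 6.** *Let $\chi$ be a conflict whose levels are both at least $j$, where $j>2K$. For either player, there is a conflict $\chi'$ in which that player is on level $r$ and the other is on a level at least $j-2K$, such that $\chi'=\chi$ or $\chi\Rightarrow_p\chi'$ for some $p$.*

*Proof.* The statements used are symmetric in the players, so we consider Eve. Let $\chi=(b,x,y)$.

*Phase 1: Eve overtakes Adam.* If $x>y$, skip this phase. Otherwise repeat the following while Eve's level is below Adam's. Take a step as in Lemma 5(1), reaching $(b',x',y')$ with $\chi\Rightarrow_p(b',x',y')$. Then *lift* $x'$ to the largest level $x''$ of the same parity for which $H_\exists$ has a walk from $(b,x)$ to $(b',x'')$ with largest priority $p$. We still have $\chi\Rightarrow_p(b',x'',y')$.

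The level $x''$ is determined by $b'$, $p$, and a parity, so it takes at most $K$ values during the phase. Eve's level drops by at most one per iteration. It therefore never falls below $x-K\ge1$, and the required steps exist.

Adam's lead never grows, and it shrinks whenever a lift changes Eve's level. If the phase ran forever, only finitely many lifts would change her level, and we would obtain an infinite sequence of steps. So Eve eventually gets above Adam. Before the last iteration he was above her, so he ends on a level at least $j-K$.

*Phase 2: Eve reaches the top.* We now have a conflict $\chi_1=(b_1,x_1,y_1)$ with $x_1>y_1\ge j-K$. Repeat the following while Eve's level is below $r$. Take a step as in Lemma 5(2), reaching $(b',x',y')$ with $\chi_1\Rightarrow_p(b',x',y')$. If $y'<y_1$, lift $y'$ to the largest level $y''\le y_1$ of the same parity for which $H_\forall$ has a walk from $(b_1,y_1)$ to $(b',y'')$ with largest priority $p$.

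The sum of the levels never decreases, and steps keep Eve above Adam. After each step we thus have $2x'>x'+y'\ge x_1+y_1>2y_1$. So $x'>y_1$, and the lift also keeps Eve above Adam.

At the ends of iterations, Adam occupies at most $K$ different levels below $y_1$, because each is determined by $b'$, $p$, and a parity. His level therefore stays at least $y_1-K\ge j-2K\ge1$, and the required steps exist.

The sum of the levels is bounded, and it grows whenever a lift changes Adam's level. As before, the phase must end. At that point Eve is on level $r$. ∎

**Lemma 7.** *If $w$ is not exposed, levels $r$ and $r-2$ of $L_{r,w}$ have the same type.*

*Proof.* Otherwise there is a conflict with levels $r$ and $r-2$. Put $N=s^2k$. Apply Lemma 6 a total of $2N+2$ times, alternately for Eve and for Adam. This is possible because
$$2+2K(2N+2)=8s^3k^2+8sk+2<r.$$
The players are never both on level $r$, so every application after the first changes the conflict. We obtain
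$$\chi_0\Rightarrow_{p_0}\chi'_0\Rightarrow_{p'_0}\chi_1\Rightarrow_{p_1}\chi'_1\Rightarrow_{p'_1}\cdots\Rightarrow_{p'_{N-1}}\chi_N\Rightarrow_{p_N}\chi'_N,$$
where $\chi_i=(b_i,r,y_i)$ and $\chi'_i=(b'_i,x_i,r)$.

There are $i<j$ with $(b_i,b'_i,p_i)=(b_j,b'_j,p_j)$. Eve's walk from $\chi_i$ to $\chi_j$ is closed, and its largest priority is
$$\max\{p_i,p'_i,\dots,p_{j-1},p'_{j-1}\}.$$
Adam's walk from $\chi'_i$ to $\chi'_j$ is closed, and its largest priority is
$$\max\{p'_i,p_{i+1},\dots,p'_{j-1},p_j\}.$$
These maxima are equal because $p_i=p_j$. This contradicts (∗). ∎

### 5.3 The Lower Bound

**Theorem 3.** *Suppose $\mathcal A$ has a fork. Let $\mathcal U$ be a unary universal controller with $m$ states, whose prophecy automaton has $s$ states and $k$ priorities. Then $\mathcal U$ fails to solve some admissible plant with*
$$O\big(s^3k^2(sk+\log m)\big)$$
*states, where the constant depends only on $\mathcal A$.*

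*Proof.* The types at the exits of a block determine the types at all its nodes. Indeed, Eve wins from a node exactly when she has a strategy that wins all plays reaching no exit, and that reaches each exit only in states of that exit's type.

For $t\in T$ and $Y\subseteq B$, give every exit the type $Y$ and run $\mathcal U$ through the block from $t$. Always take the least allowed controller output, together with the environment output intended for it. If this run uses only intended inputs and reaches an exit $z$, call $z$ *guessed*. This notion does not depend on the password, and at most $m2^s$ words are guessed.

Take the least $\ell$ with $2^\ell>2s\,4^{sk}+m2^s$, so that $\ell=O(sk+\log m)$. Choose $w\in\{0,1\}^\ell$ neither exposed nor guessed. The plant $L_{r,w}$ is admissible and has the stated size.

Suppose $\mathcal U$ solves it. Then the controller that always takes the least allowed output is correct. Let the environment supply the intended outputs. The controller never chooses an unintended output. If it did, then by (b) the environment could enter some $\mathit{Bad}_{q''}$ with $\mathcal A$ in state $q''$, where no controller is correct.

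The trace thus reaches level $r-1$. Every exit of this level leads to level $r$ or $r-2$, so all exits have the same type by Lemma 7. The controller therefore spells a guessed word, which is not $w$. The plant moves to level $r$ and then back to level $r-1$, where the argument repeats. The resulting trace lies in $u\{u_0,u_1\}^\omega$ and is rejected, a contradiction. ∎

Since $k\le s$, solving all admissible plants with at most $n$ states requires
$$n=O(s^7+s^5\log m).$$
This gives $\mathrm{size}_\varphi(n)=\Omega(n^{1/7})$. For a bounded number of priorities, as with CTL prophecies, the size is $\Omega(n^{1/4})$. If $s\le n^{1/8}$, the controller needs $2^{\Omega(n^{3/8})}$ states.

### 5.4 Upper Bounds

**Lemma 8.** *If $\mathcal A$ has no fork, a unary universal controller with state set $Q$ solves all admissible plants.*

*Proof.* Call $c$ *stalling at $(q,o)$* if some closed walk of open transitions from $q$ has an odd largest priority and begins with a letter $(o,c,e)$. The controller has the transitions of $\mathcal A$. In state $q$, for a plant $M$ with current output $o$, call $c$ *safe* if $M\in\mathbb S^{q,c}$. The allowed outputs are given by two rules.

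1. If some $c$ makes $\delta(q,(o,c,e))$ easy for all $e$, allow one such output. If $q$ is itself easy, take $\mathit{win}(q,o)$.
2. Otherwise allow the safe outputs that are not stalling. If there are none, allow all safe outputs.

Each $\mathbb S^{q,c}$ is recognized by an alternating automaton that simulates $\mathcal A$. It uses a disjunction over controller outputs, fixed to $c$ in the first step, and a conjunction over environment outputs. Our prophecies are Boolean combinations of these automata and tests of $o$, so they are unary.

Let $M$ be admissible. Both rules keep the remaining plant admissible from the current state, so some output is always allowed. Consider an infinite allowed trace. If rule 1 ever applies, the trace follows $\mathit{win}$ from the next position on and is accepted.

Otherwise every transition taken is open. Condition (a) holds because the output is safe, and (b) holds because rule 1 does not apply. Suppose the trace is rejected. From some position $i$ on, it uses only transitions that it uses infinitely often. Each of these begins a closed walk within this suffix that contains the suffix's largest priority, which is odd. So every output from $i$ on is stalling.

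As there is no fork, each of these outputs is the only stalling one at its position. By rule 2, it is then the only safe one. A controller that is correct from position $i$ uses only safe outputs, so the suffix from $i$ follows that controller. Hence the trace is accepted, a contradiction. ∎

**Lemma 9.** *For every fixed $\mathcal A$, $\mathrm{size}_\varphi(n)\le n^{1+o(1)}$.*

*Proof.* We use separating automata [5,13]. For fixed $d$ and every $N\ge2$, there is a deterministic safety automaton $\mathcal S_N$ over priorities, with $O(N(\log N)^{O(d)})$ states and the following two properties. It accepts only accepting sequences. It accepts the labels of all infinite paths in every edge-labelled graph with at most $N$ vertices whose cycles all have an even largest priority.

Let $N=n|Q|$, and feed the priorities of $\mathcal A$ to $\mathcal S_N$. This gives a safety specification that implies $\varphi$. An admissible plant with at most $n$ states has a positional winning strategy on $Q\times V$. The part reachable under this strategy is a graph of the kind just described, so the plant is also admissible for the safety specification.

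Annotate the safety automaton with its own safe prophecies, as in [9]. Allowed traces keep the plant admissible for the safety specification. They therefore never block and never violate it. All prophecies share one tree automaton apart from their initial states, so the total size is $O(|Q|\,|C|\,|\mathcal S_N|)=n^{1+o(1)}$. ∎

*Proof of Theorem 2.* If $\mathcal A$ has no fork, Lemma 8 gives the first case. If it has one, Theorem 3 and Lemma 9 give the second. The two cases exclude each other, and the existence of a fork is decidable. Example 3 covers the three listed specifications. ∎

## 6 Conclusions

Non-blocking, correct universal controllers exist for all ω-regular specifications once prophecies may relate two executions of the plant. For LTL, their state counts remain doubly exponential. Prophecies over a single copy suffice exactly for the specifications without a fork. For every other specification, the size of the controller must grow polynomially with the plants it serves. This also limits controllers whose CTL or μ-calculus prophecies are learned.

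These results concern the size of plant-independent descriptions. Checking a progress prophecy is a parity game quadratic in the plant, and we claim no worst-case speedup over synthesis for a single plant. The exact exponent in Theorem 2 remains open. Randomized controllers and partial observation are not treated here.
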